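# Uzawa Algorithm with a Coarse Pressure Correction for Navier-Stokes Type Problems with Large Generic Forces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The convergence of the Uzawa algorithm for the stationary Navier-Stokes equations is proved in Temam's book [1] under a smallness condition on the data. Chen, Huang and Sheng [2] obtained geometric rates for finite element variants. Badea [3] allowed nonhomogeneous boundary values and a variational inequality on a convex set $K$ of pressures. The theorem of [3] requires

$$0<\rho<\eta\nu\left(1-4\mathcal N\nu^{-2}\|f\|_{H^{-1}}\right),\tag{1}$$

where $\rho$ is the step size, $\nu$ the viscosity, $\eta$ the ellipticity constant of the pressure preconditioner and $\mathcal N$ a bound for the convective term. Thus the force $f$ must be small. The linearized algorithms in [4] and the iterated penalty method in [5] are also analyzed for small data. The large-data results we know for methods of this family are either local, like Pennanen's theory of multiplier methods [6], or use observed values of the unknown solution, like the recent algorithm of Fisher, Franklin and Rebholz [7].

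Here we remove the smallness of the force by treating a fixed finite number of pressure modes implicitly. We assume a Leray type inequality for the extension of the boundary data, weaker than the one in [3]. For every nonempty closed convex $K$, almost every force and every $0<\rho<2\eta\nu$, we prove geometric convergence from all initial guesses, provided that enough modes are implicit. The problem may have several solutions. Each step is nonlinear, as in [3], and when it has several solutions we take one nearest to the previous velocity.

The range of $\rho$ is the one known for the Stokes problem [8]. The convergence factor can be taken arbitrarily close to the essential spectral radius of the Stokes iteration, which is $1/3$ on smooth domains in two or three dimensions for a suitable $\rho$. The number of implicit modes depends on the data, and we do not estimate it. The correction itself is related to deflation [9] and to augmented Lagrangians [10], and our theorem covers the latter as well.

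Section 2 sets up the problem and shows that its solutions are regular for almost every force. Section 3 contains the algorithm and the convergence theorem. Section 4 shows that a modification is needed: for a certain uniquely solvable problem, the algorithm of [3] is linearly unstable for every step size and every preconditioner.

## 2 Framework and regular solutions

Let $\Omega\subset\mathbb R^d$, $2\le d\le4$, be a bounded Lipschitz domain, and let $g\in H^1(\Omega)^d$ be a divergence-free extension of the boundary velocity. The unknown $u$ is the physical velocity minus $g$, and $f$ is the body force plus $\nu\Delta g-(g\cdot\nabla)g$. These are denoted by $\hat{\mathbf u}$ and $\hat{\mathbf f}$ in [3].

We give $X=H_0^1(\Omega)^d$ the inner product $\int_\Omega\nabla u:\nabla v$, with norm $|\cdot|$, and identify $H^{-1}(\Omega)^d$ with $X$. The preconditioner is a symmetric operator $S$ on $L_0^2(\Omega)$ with $\eta I\le S\le\sigma I$, $\eta>0$. We give $Q=L_0^2(\Omega)$ the inner product $\int_\Omega(Sp)q$, with norm $\|\cdot\|$. Both inner products are written $(\cdot,\cdot)$.

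Define $B:X\to Q$ by $(Bv,q)=-\int_\Omega q\operatorname{div}v$. The inf-sup condition [11], with constant $\beta>0$, and the inequality $\|\operatorname{div}v\|_{L^2}\le|v|$ give

$$\beta\sigma^{-1/2}\|q\|\le|B^*q|\le\eta^{-1/2}\|q\|.\tag{2}$$

With $b(w,u,v)=\int_\Omega(w\cdot\nabla)u\cdot v$, put

$$(C(w,u),v)=\tfrac12b(w,u,v)-\tfrac12b(w,v,u),\qquad (Lu,v)=b(u,g,v)+b(g,u,v),$$

and $F(u)=Lu+C(u,u)$. Since $d\le4$, there is $\mathcal N>0$ such that

$$|C(w,u)|\le\mathcal N|w||u|,\qquad (C(w,u),v)=-(C(w,v),u).\tag{3}$$

For a nonempty closed convex set $K\subset Q$, the problem of [3] is to find $(u,p)\in X\times K$ with

$$\nu u+F(u)+B^*p=f,\qquad (Bu,q-p)\le0\quad\text{for all }q\in K.\tag{4}$$

We denote its solution set by $\Sigma$. The Navier-Stokes problem is the case $K=Q$. If $\operatorname{pr}_K$ is the metric projection onto $K$ and $\rho>0$, the inequality in (4) is equivalent to $p=\operatorname{pr}_K(p+\rho Bu)$.

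Let $K_\infty=\{\zeta:K+\zeta\subset K\}$. Our hypothesis on $g$ is

$$\nu|v|^2+b(v,g,v)>0\quad\text{whenever }v\ne0\text{ and }(Bv,\zeta)\le0\text{ for all }\zeta\in K_\infty.\tag{5}$$

Note that $b(v,g,v)=(Lv,v)$. Hypothesis (5) follows from the condition used in [3],

$$|b(v,g,v)|\le\tfrac\nu2|v|^2\quad\text{for all }v\in X.\tag{6}$$

For $K=Q$, (5) involves only divergence-free fields. If also $d\le3$ and the flux through each boundary component is zero, Hopf's extension satisfies (5) for boundary data of any size ([11], Chapter IV, Lemma 2.3).

**Lemma 1** *For every $u\in X$, the operator $F'(u)=L+C(u,\cdot)+C(\cdot,u)$ is compact, and*

$$F(u+e)=F(u)+F'(u)e+C(e,e).\tag{7}$$

*If $u_i\rightharpoonup u$, then $Lu_i\to Lu$, $C(u_i,u_i)\rightharpoonup C(u,u)$ and $(F(u_i)-F(u),u_i-u)\to0$.*

*Proof.* For $u\in C_c^\infty(\Omega)^d$, integration by parts bounds $|C(u,v)|+|C(v,u)|$ by a multiple of $\|v\|_{L^2}$. By Rellich's theorem, density and (3), both $C(u,\cdot)$ and $C(\cdot,u)$ are compact for all $u\in X$. The same argument applies to $L$: write $(Lu,v)=b(u,g,v)-b(g,v,u)$ and approximate $g$ in $H^1$ by smooth fields.

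Identity (7) follows from bilinearity. For $z\in X$,

$$(C(u_i,u_i),z)=-(C(u_i,z),u_i)\to-(C(u,z),u)=(C(u,u),z).$$

The last assertion follows from (7), since $(C(e,e),e)=0$. $\square$

Let $\mathcal G(h)=(U(h),P(h))$ be the solution of the Stokes type problem obtained from (4) by deleting $F$ and replacing $f$ with $h$. That problem says that $B^*P(h)$ is the projection of $h$ onto the closed convex set $B^*K$ and that $\nu U(h)=h-B^*P(h)$. Hence $\mathcal G$ is well defined and Lipschitz, and $U$ has Lipschitz constant at most $1/\nu$.

We call $(u^*,p^*)\in\Sigma$ **regular** if $\mathcal G$ has a bounded linear Gâteaux derivative $\mathcal G'=(U',P')$ at $h^*=f-F(u^*)$ and $I+U'F'(u^*)$ is injective. This notion does not depend on $S$. For $K=Q$, the map $\mathcal G$ is linear and the regular solutions are the usual nonsingular ones. In that case genericity is due to Foias and Temam [12], and Joly [13] gave a version in terms of prevalence. For general $K$ we use a Lyapunov-Schmidt reduction to a Lipschitz map.

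**Lemma 2** *Let $\mu$ be a nondegenerate Gaussian measure on $X$. For $\mu$-almost every $f$, all solutions of (4) are regular. In particular, such forces are dense in $X$.*

*Proof.* The solutions of (4) are the pairs $\mathcal G(h)$ with $h+F(U(h))=f$. Let $\Pi_m$ be the orthogonal projection onto the span $X_m$ of the first $m$ vectors of an orthonormal eigenbasis of the covariance of $\mu$. Then $\mu$ is the product of a measure having a density on $X_m$ and a measure on $X_m^\perp$.

Cover $X$ by countably many open balls $D$ of radius $\nu^2/(8\mathcal N)$. For a ball with center $h_0$, put $u_0=U(h_0)$ and $M=F\circ U\circ\operatorname{pr}_{\overline D}$. We have

$$F(u)-F(v)=F'(u_0)(u-v)+C(u-u_0,u-v)+C(u-v,v-u_0).$$

So $M$ is Lipschitz, and the Lipschitz constant of $(I-\Pi_m)M$ is at most $\nu^{-1}\|(I-\Pi_m)F'(u_0)\|+1/4$. By Lemma 1, this is at most $1/2$ for $m\ge m(D)$.

For such $m$ and for $y\in X_m^\perp$, $z\in X_m$, the contraction principle gives a unique $H=H(y,z)$ with

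$$\Pi_mH=z,\qquad (I-\Pi_m)(H+M(H))=y.$$

The map $H$ is $2$-Lipschitz in each variable. Put $\Phi(y,z)=\Pi_m(H+M(H))$. Call $(y,z)$ good if $H$, $\mathcal G\circ H$ and $\Phi$ are differentiable there with respect to $z$ and $\partial_z\Phi$ is invertible. The good points form a Borel set. Therefore

$$Z_{D,m}=\{y+\Phi(y,z):(y,z)\text{ is not good}\}$$

is analytic, and hence $\mu$-measurable.

Fix $y$. By Rademacher's theorem for Hilbert-valued maps, differentiability fails only on a Lebesgue null set of $z$, whose image under the Lipschitz map $\Phi(y,\cdot)$ is null. By the area formula, the image of $\{\det\partial_z\Phi=0\}$ is null too. Fubini's theorem gives $\mu(Z_{D,m})=0$.

Now let $f$ lie outside all the sets $Z_{D,m}$, and let $h^*+F(U(h^*))=f$. Choose $D\ni h^*$ and put $T=F'(U(h^*))$. For every $m\ge m(D)$, we have $h^*=H(y,z)$ at a good point. Let $J_m=\partial_zH(y,z)$. Since $\mathcal G$ is Lipschitz, it has at $h^*$ a derivative $d\mathcal G(J_m\zeta)=\partial_z(\mathcal G\circ H)\zeta$ in each direction $J_m\zeta$, $\zeta\in X_m$. Differentiating $H+F(U(H))=y+\Phi$, which holds near $z$, we obtain

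$$J_m\zeta+T\,dU(J_m\zeta)=\partial_z\Phi\,\zeta\in X_m.\tag{8}$$

As $\Pi_mJ_m\zeta=\zeta$, this implies

$$|J_m\zeta-\zeta|\le2\nu^{-1}\|(I-\Pi_m)T\|\,|\zeta|.$$

Thus $J_m\Pi_mv\to v$ for all $v\in X$. The difference quotients of $\mathcal G$ at $h^*$ are uniformly Lipschitz functions of the direction. They therefore converge in every direction $v$, to $\lim_md\mathcal G(J_m\Pi_mv)$, and this limit is linear and bounded in $v$. So $\mathcal G'$ exists.

By (8), the range of $I+TU'$ contains $X_m$ for all large $m$. This operator is Fredholm of index zero, so it is bijective. Finally, if $v+U'Tv=0$, then $(I+TU')Tv=0$, whence $Tv=0$ and $v=0$. $\square$

## 3 Uzawa algorithm with a partly implicit pressure

Fix a symmetric operator $W$ on $Q$ with $0\le W\le I$, and define the seminorm $\|q\|_W=(Wq,q)^{1/2}$. Starting from any $u^0\in X$ and $p^0\in K$, the algorithm determines $u^{n+1}$, $\tilde p^{\,n+1}$ and $p^{n+1}$ from

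$$\begin{aligned}
&\nu u^{n+1}+F(u^{n+1})+B^*\tilde p^{\,n+1}=f,\\
&p^{n+1}=\operatorname{pr}_K(\tilde p^{\,n+1}+\rho Bu^{n+1}),\\
&\tilde p^{\,n+1}=Wp^n+(I-W)p^{n+1}.
\end{aligned}\tag{9}$$

Among the solutions of (9), we select one that minimizes $|u^{n+1}-u^n|$.

For $W=I$, the equations (9) are those of [3]. Our main example is $W=I-\Pi_H$, where $\Pi_H$ is the orthogonal projection onto a finite-dimensional space $Q_H\subset Q$. When $K=Q$, this adds to the velocity equation the finitely many constraints $\int_\Omega q\operatorname{div}u^{n+1}=0$, $q\in Q_H$, together with their multipliers. The choice $W=\tau I$, $0<\tau<1$, gives an augmented Lagrangian method with parameter $\rho(\tau^{-1}-1)$.

To measure the explicit part, fix an orthonormal basis $(\psi_j)$ of $Q$ and set

$$\omega(W)=\sum_{j\ge1}2^{-j}\|\psi_j\|_W^2.$$

Then $\omega(W_i)\to0$ if and only if $\|q\|_{W_i}\to0$ for all $q$. In that case the convergence is uniform on compact sets, and $W_i^{1/2}\xi_i\rightharpoonup0$ for every bounded sequence $(\xi_i)$. In particular, $\omega(I-\Pi_H)\to0$ along any increasing sequence of coarse spaces with dense union, although $\|I-\Pi_H\|=1$.

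From now on, $0<\rho<2\eta\nu$. Let $R=I-(\rho/\nu)BB^*$, let $\theta_0=\|R\|$, and let $\theta_*$ be the essential spectral radius of $R$. By (2),

$$\theta_*\le\theta_0\le\max\left\{\left|1-\frac{\rho\beta^2}{\sigma\nu}\right|,\left|1-\frac{\rho}{\eta\nu}\right|\right\}<1.$$

These numbers do not depend on $f$, $g$ or $K$. We first study one step with the convective term frozen.

**Lemma 3** *For $h\in X$ and $p\in Q$, the system*

$$\nu v+B^*\tilde p=h,\qquad p^+=\operatorname{pr}_K(\tilde p+\rho Bv),\qquad\tilde p=Wp+(I-W)p^+$$

*has a unique solution. For fixed $p$ and $W$, write $v=V(h)$ and $\xi=W^{1/2}(p^+-p)$. Then*

$$(h-h',V(h)-V(h'))\ge\tfrac\nu2|V(h)-V(h')|^2,\tag{10}$$

$$|V(h)-U(h)|\le c_1\|p-P(h)\|_W,\qquad c_1=\nu^{-1}\big(\eta(1-\theta_0^2)\big)^{-1/2}.\tag{11}$$

*For $q\in Q$ and $0\le\vartheta<1$,*

$$\|p^+-q\|\le\vartheta\|\tilde p-q\|\quad\text{implies}\quad\|p^+-q\|_W\le\vartheta\|p-q\|_W.\tag{12}$$

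*For $q\in K$ and $\zeta\in K_\infty$,*

$$\|p^+-q\|_W^2+\|\xi\|^2\le\|p-q\|_W^2+2\rho(Bv,\tilde p-q)+2\rho(Bv,W^{1/2}\xi),\tag{13}$$

$$(\rho Bv-W^{1/2}\xi,\zeta)\le0.\tag{14}$$

*Proof.* Eliminating $v$ gives

$$p^+=\operatorname{pr}_K\big(R\tilde p+(\rho/\nu)Bh\big).\tag{15}$$

After substitution of $\tilde p$, the right side is a contraction in $p^+$. This proves existence and uniqueness.

Let $w$ and $\pi$ be the differences of $v$ and of $p^+$ for two forces $h,h'$. The difference of $\tilde p$ is $(I-W)\pi$. Firm nonexpansiveness of $\operatorname{pr}_K$ gives $\rho(Bw,\pi)\ge(W\pi,\pi)\ge\|W\pi\|^2$. Hence

$$(h-h',w)=\nu|w|^2+(Bw,\pi)-(Bw,W\pi)\ge\nu|w|^2-\tfrac\rho4\|Bw\|^2\ge\tfrac\nu2|w|^2,$$

which is (10).

Expanding $\tilde p=p^+-W(p^+-p)$ and using $W^2\le W$, we get, for all $q\in Q$,

$$\|\tilde p-q\|^2-\|p^+-q\|^2\le\|p-q\|_W^2-\|p^+-q\|_W^2.\tag{16}$$

Under the premise of (12), $\vartheta^2$ times the left side is at least $(1-\vartheta^2)\|p^+-q\|^2\ge(1-\vartheta^2)\|p^+-q\|_W^2$. This proves (12).

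The point $q=P(h)$ is the unique solution of $q=\operatorname{pr}_K(Rq+(\rho/\nu)Bh)$. For this $q$, (15) gives $\|p^+-q\|\le\theta_0\|\tilde p-q\|$, so (16) yields $(1-\theta_0^2)\|\tilde p-q\|^2\le\|p-q\|_W^2$. Since $\nu(V(h)-U(h))=-B^*(\tilde p-q)$, we obtain (11).

Finally, $p^+-\tilde p=W^{1/2}\xi$, so the projection inequality reads

$$(\rho Bv-W^{1/2}\xi,q-p^+)\le0\quad\text{for all }q\in K.$$

Taking $q=p^++\zeta$ gives (14). Inequality (13) follows from the identity

$$2(W^{1/2}\xi,p^+-q)=\|p^+-q\|_W^2-\|p-q\|_W^2+\|\xi\|^2.\qquad\square$$

We fix $q_0\in K$ and measure distances in $X\times Q$ by the sum of the two norms.

**Theorem 1** *Assume (5) and $0<\rho<2\eta\nu$, and let $f\in X$ be of any size.*

*a) The set $\Sigma$ is nonempty and compact. For every $\varepsilon>0$ there are $\omega_0>0$ and $N_0\in\mathbb N$ with the following property. If $\omega(W)\le\omega_0$, the algorithm is well defined for all $u^0,p^0$, and*

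$$\operatorname{dist}\big((u^n,p^n),\Sigma\big)\le\varepsilon\quad\text{for }n\ge\hat N:=N_0+\lceil\|p^0-q_0\|^2\rceil.$$

*This estimate holds for any selection of the solutions of (9).*

*b) Suppose that all solutions of (4) are regular, as is the case for almost every $f$ in the sense of Lemma 2. Then $\Sigma$ is finite, and for every $\theta\in(\theta_*,1)$ there are $\omega_0>0$, $N_0\in\mathbb N$ and $c>0$ with the following property. If $\omega(W)\le\omega_0$, then from any $u^0,p^0$ the algorithm converges to some $(u^*,p^*)\in\Sigma$, and for $n\ge\hat N$,*

$$\|p^{n+1}-p^*\|_W\le\theta\|p^n-p^*\|_W,\tag{17}$$

$$|u^{n+1}-u^*|+\|p^{n+1}-p^*\|\le c\,\theta^{\,n-\hat N}\|p^{\hat N}-p^*\|.\tag{18}$$

*Proof.* By a *step from $p$* we mean a solution $(u,\tilde p,p^+)$ of (9) with $p^n=p$. Equivalently, $u=V(f-F(u))$. All constants below are independent of $W$ and $p$. We write $E(p)=\|p-q_0\|_W^2$.

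a) *An energy estimate.* For $0\le t\le1$, let

$$\mathcal Q_t(u,\xi)=\|\xi\|^2-2\rho(Bu,W^{1/2}\xi)+2\rho\nu|u|^2+2\rho t(Lu,u).$$

Since $\rho<2\eta\nu$, we have $\mathcal Q_0\ge c_0(|u|^2+\|\xi\|^2)$ for some $c_0>0$. We claim that there are $\omega_1>0$ and $c_2\in(0,c_0]$ such that

$$\mathcal Q_t(u,\xi)\ge c_2(|u|^2+\|\xi\|^2)\tag{19}$$

whenever $\omega(W)\le\omega_1$ and the pair $(u,\xi)$ satisfies (14).

As $\mathcal Q_t$ is affine in $t$, it suffices to treat $t=1$. If the claim fails, there are $W_i$ with $\omega(W_i)\to0$ and pairs satisfying (14) with $|u_i|^2+\|\xi_i\|^2=1$ and $\limsup\mathcal Q_1(u_i,\xi_i)\le0$. Along a subsequence, $u_i\rightharpoonup\bar u$. Since $W_i^{1/2}\xi_i\rightharpoonup0$, we have $(B\bar u,\zeta)\le0$ for $\zeta\in K_\infty$, and

$$\mathcal Q_1(u_i,\xi_i)=\mathcal Q_0(u_i-\bar u,\xi_i)+2\rho\big(\nu|\bar u|^2+(L\bar u,\bar u)\big)+o(1).$$

By (5), $\bar u=0$, and then $u_i\to0$ and $\xi_i\to0$. This contradiction proves (19). We assume $\omega(W)\le\omega_1$ from now on.

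Suppose that $u=V(h)$ and $(h,u)=(f-tLu,u)$ for some $t\in[0,1]$. Then (13) gives

$$E(p^+)+\mathcal Q_t(u,\xi)\le E(p)+2\rho(f-B^*q_0,u).$$

By (19) and Young's inequality,

$$E(p^+)+\tfrac{c_2}2(|u|^2+\|\xi\|^2)\le E(p)+c_3.\tag{20}$$

In particular, (20) holds for every step.

*Existence of steps.* Let $\Pi_m$ be orthogonal projections of finite rank converging strongly to the identity of $X$. The maps $F_m(u)=Lu+\Pi_mC(\Pi_mu,\Pi_mu)$ are compact, and $V$ is Lipschitz by (10). All solutions of $u=V(f-tF_m(u))$, $0\le t\le1$, satisfy (20), and for $t=0$ the right side is constant. Homotopy invariance of the Leray-Schauder degree [14] gives a solution $u_m$ for $t=1$, bounded independently of $m$.

Along a subsequence, $u_m\rightharpoonup u$. By Lemma 1, $h_m=f-F_m(u_m)$ converges weakly to $h=f-F(u)$, and

$$(h_m,u_m)=(f-Lu_m,u_m)\to(h,u).$$

Thus $(h_m-h,u_m-V(h))\to0$, and (10) gives $u_m\to V(h)$. So $u=V(h)$, and a step exists.

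The same limit argument with $F$ in place of $F_m$ shows that the velocities of the steps from $p$ form a compact set. A nearest one can therefore be selected. For $W=0$, the steps are the solutions of (4). Together with (2), this shows that $\Sigma$ is nonempty and compact.

*An absorbing set.* By (2) and (3), every step satisfies

$$E(p^+)^{1/2}\le\|\tilde p-q_0\|+\|\xi\|\le c_4(1+|u|^2+\|\xi\|^2).$$

In view of (20), there is $E_0>0$ such that $E(p^+)>E_0$ implies $E(p^+)\le E(p)-1$. It follows that

$$E(p^n)\le E_0\quad\text{for all }n\ge E(p^0).\tag{21}$$

*Decay in the absorbing set.* Consider any $W_i$ with $\omega(W_i)\to0$ and any steps $(u_i,\tilde p_i,p_i^+)$ from points $p_i$ with $E_i(p_i)\le E_0$, where $E_i$ corresponds to $W_i$. By (20) and (2), the vectors $u_i,\xi_i,\tilde p_i,p_i^+$ are bounded by a constant independent of the sequence.

Along a subsequence, $w_i=u_i-\bar u\rightharpoonup0$ and $p_i^+\rightharpoonup\bar p\in K$. Since $p_i^+-\tilde p_i=W_i^{1/2}\xi_i$, we also have $\tilde p_i\rightharpoonup\bar p$. Lemma 1 gives $\nu\bar u+F(\bar u)+B^*\bar p=f$ and

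$$(Bu_i,\tilde p_i-\bar p)=(w_i,B^*(\tilde p_i-\bar p))+o(1)=-\nu|w_i|^2+o(1).$$

We apply (13) with $q=\bar p$ and use $\|\bar p-q_0\|_{W_i}\to0$. The result is

$$E_i(p_i^+)+c_0(|w_i|^2+\|\xi_i\|^2)\le E_i(p_i)+o(1).\tag{22}$$

Since $F$ is Lipschitz on bounded sets, (2) also gives

$$\|p_i^+-\bar p\|^2\le c_5(|w_i|^2+\|\xi_i\|^2),$$

with $c_5$ independent of the sequence. As $E_i(p_i^+)\le\|p_i^+-\bar p\|^2+o(1)$, we conclude that

$$E_i(p_i^+)\le\kappa E_i(p_i)+o(1),\qquad\kappa=(1+c_0/c_5)^{-1}<1.\tag{23}$$

If in addition $E_i(p_i)\to0$, then (22) shows that $u_i$, $\tilde p_i$ and $p_i^+$ converge strongly. Passing to the limit in (9) then gives $(\bar u,\bar p)\in\Sigma$.

The last conclusion shows, by contradiction, that there is $\delta\in(0,E_0]$ such that $\omega(W)\le\delta$ and $E(p)\le\delta$ imply $\operatorname{dist}((u,p^+),\Sigma)\le\varepsilon$ for every step. In the same way, (23) gives $\omega_0\le\min\{\delta,\omega_1\}$ such that $\omega(W)\le\omega_0$ and $E(p)\le E_0$ imply

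$$E(p^+)\le\kappa E(p)+(1-\kappa)\delta/2.$$

Choose $N_0\ge1$ with $\kappa^{N_0-1}E_0\le\delta/2$. By (21), $E(p^n)\le\delta$ for $n\ge\hat N-1$, which proves a).

b) Fix a regular solution $(u^*,p^*)$. Put $T=F'(u^*)$ and $\Lambda=I+U'T$. By the Fredholm alternative, $\Lambda$ is invertible. Let $a=\|\Lambda^{-1}\|$ and

$$h(e)=f-F(u^*+e)=h^*-Te-C(e,e).$$

The difference quotients of the Lipschitz map $\mathcal G$ at $h^*$ converge uniformly on compact sets of directions. Hence, for any compact $\mathcal C\subset X$,

$$\mathcal G\big(h^*+|e|z-C(e,e)\big)=(u^*,p^*)+|e|\,\mathcal G'z+o(|e|)\tag{24}$$

as $e\to0$, uniformly in $z\in\mathcal C$. The set $P'\mathcal C$ is compact. So, for each $\varepsilon'>0$, we have

$$\big\|P\big(h^*+|e|z-C(e,e)\big)-p^*\big\|_W\le\varepsilon'|e|\quad\text{for all }z\in\mathcal C,\tag{25}$$

provided that $|e|$ and $\omega(W)$ are small enough.

*Steps near the solution.* The vector $u^*+e$ is the velocity of a step from $p$ exactly when $e$ is a fixed point of

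$$\Gamma(e)=\Lambda^{-1}\big(V(h(e))-u^*+U'Te\big).$$

By (11),

$$|\Gamma(e)|\le ac_1\|p-p^*\|_W+ac_1\|P(h(e))-p^*\|_W+a\,|U(h(e))-u^*+U'Te|.$$

The vectors $-Te/|e|$ lie in a compact set. By (24) and (25), there are $r\in(0,1]$ and $\omega_2>0$ such that

$$|\Gamma(e)|\le ac_1\|p-p^*\|_W+\tfrac12|e|\quad\text{if }|e|\le r,\ \omega(W)\le\omega_2.\tag{26}$$

We also require $4a\mathcal Nr<\nu$. By (26), every step with $e=u-u^*$ and $|e|\le r$ satisfies

$$|e|\le2ac_1\|p-p^*\|_W.\tag{27}$$

By (2) and the nonexpansiveness of $\operatorname{pr}_K$, it also satisfies

$$\|\tilde p-p^*\|+\|p^+-p^*\|\le c_6|e|,\tag{28}$$

where $c_6$ does not depend on $r\le1$.

Such a step exists whenever

$$2ac_1\|p-p^*\|_W\le r.\tag{29}$$

Indeed, $\Gamma$ then maps the closed ball of radius $r$ into itself. The operator $T$ is compact, $V$ is $(2/\nu)$-Lipschitz, and $e\mapsto C(e,e)$ is $2\mathcal Nr$-Lipschitz on this ball. Thus $\Gamma$ multiplies the Kuratowski measure of noncompactness by at most $4a\mathcal Nr/\nu<1$. By Darbo's theorem [14], a continuous self-map of a closed ball with this property has a fixed point.

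*The contraction factor.* Choose $\vartheta\in(\theta_*,\theta)$. By the spectral theorem, $R=R_0+R_1$ with $\|R_0\|\le\vartheta$ and $R_1$ of finite rank. Given a step with $0<|e|\le r$, define $q$ by the contraction equation

$$q=\operatorname{pr}_K\big(R_0q+R_1\tilde p+(\rho/\nu)Bh(e)\big).\tag{30}$$

Comparison with (15) gives $\|p^+-q\|\le\vartheta\|\tilde p-q\|$. By (12) and the triangle inequality,

$$\|p^+-p^*\|_W\le\vartheta\|p-p^*\|_W+2\|q-p^*\|_W.\tag{31}$$

Comparison of (30) with $p^*=\operatorname{pr}_K(Rp^*+(\rho/\nu)Bh^*)$, together with (28), gives $\|q-p^*\|\le c_7|e|$.

Let $Z=(\nu/\rho)B^*(BB^*)^{-1}R_1$, an operator of finite rank. Equation (30) says that

$$q=P\big(h(e)+Z(\tilde p-q)\big)=P\big(h^*+|e|z-C(e,e)\big),\qquad z=\frac{-Te+Z(\tilde p-q)}{|e|}.$$

Since $\|\tilde p-q\|\le(c_6+c_7)|e|$, these vectors $z$ lie in a fixed compact set. After decreasing $r$ and $\omega_2$, we may apply (25) with $\varepsilon'=(\theta-\vartheta)/(4ac_1)$. Then (27) and (31) give

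$$\|p^+-p^*\|_W\le\theta\|p-p^*\|_W.\tag{32}$$

For $e=0$, (32) follows from (28).

*Conclusion.* Taking $W=0$ in (27) and (28) shows that every regular solution is isolated. Since $\Sigma$ is compact, it is finite. By (2), distinct solutions have distinct velocities. Choose $r$ and $\omega_2$ suitable for all solutions, with $4r$ smaller than the distance between any two of their velocities. Apply a) with $\varepsilon\le r$ so small that $2ac_1\varepsilon\le r$ for every solution, and take $\omega_0\le\omega_2$.

Let $n\ge\hat N$, and let $(u^*,p^*)$ be the solution within $\varepsilon$ of $(u^n,p^n)$. By (29), some step from $p^n$ has its velocity within $r$ of $u^*$, and hence within $2r$ of $u^n$. The selection rule gives $|u^{n+1}-u^*|\le3r$. By a), the pair $(u^{n+1},p^{n+1})$ is within $\varepsilon$ of some solution. The velocity of that solution is within $4r$ of $u^*$, so the solution is again $(u^*,p^*)$.

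Thus (27), (28) and (32) hold with the same solution for all $n\ge\hat N$. This proves (17) and (18). $\square$

**Remark 1** 1) For $S=I$ and a $C^3$ domain in two or three dimensions, the essential spectrum of $BB^*$ is $\{1/2,1\}$, by results of Mikhlin and Crouzeix (see the introduction of [15]). With $\rho=4\nu/3$, Theorem 1 b) then applies to every $\theta\in(1/3,1)$, whatever the value of the inf-sup constant.

2) Let $K=Q$ and let $I-W$ have finite rank. Whenever the linearization of (9) at a solution is well posed, its iteration operator differs from $R$ by a compact operator, by Lemma 1. Its spectral radius is therefore at least $\theta_*$. In this sense the threshold $\theta_*$ is optimal for corrections of finite rank.

3) For small data, no condition on $W$ is needed, by the energy argument of [1] and [3]. Suppose that a solution satisfies $\nu|v|^2+(F'(u^*)v,v)\ge\alpha|v|^2$ on $X$ and that $\rho<2\alpha\eta$. This is the situation behind (1). Nonexpansiveness of $\operatorname{pr}_K$, (7) and (16) give, for every step,

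$$\|p^+-p^*\|_W^2+\rho(2\alpha-\rho/\eta)|e|^2\le\|p-p^*\|_W^2.$$

So $|e|$ stays bounded along the iteration. Since (2) bounds $\|p^+-p^*\|$ by a multiple of $(1+|e|)|e|$, the convergence is geometric.

## 4 Instability of the algorithm without correction

We now show that the choice $W=I$ cannot be rescued by tuning $\rho$ and $S$. The example uses a centrifugal instability in a direction that incompressibility excludes, together with a standard parity argument.

For a compact operator $A$ with $I+A$ invertible, the *index* of $I+A$ means its Leray-Schauder index $(-1)^j$, where $j$ is the total algebraic multiplicity of its negative eigenvalues. It is constant along continuous paths of such invertible operators [14].

**Theorem 2** *There are a plane annulus and smooth data satisfying (6) such that problem (4) with $K=Q$ has exactly one solution $(u^*,p^*)$, this solution is regular, and the following holds for every $S$ and every $\rho>0$. For $W=I$, equations (9) define near the solution a smooth map $p^n\mapsto p^{n+1}$ whose derivative at $p^*$ has a real eigenvalue greater than one.*

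*Proof.* We use polar coordinates $(r,\varphi)$ on $\Omega=\{1<r<1+\ell\}$, with $\ell$ small. Put $k=\pi/\ell$ and

$$w(r)=-\tfrac72\nu k^2\left(r-1-\tfrac\ell2\right),\qquad G(r)=\tfrac12\nu k^2r+w(r),\qquad u_0=G(r)e_\varphi.$$

For a cutoff $\chi\in C_c^\infty(1,1+\ell)$ to be chosen, let $u^*=\chi we_\varphi$ and $g=u_0-u^*$. With the body force $-\nu\Delta u_0+(u_0\cdot\nabla)u_0$, the pair $(u^*,0)$ solves (4). The operator $T=F'(u^*)$ is given by

$$(Tv,z)=b(v,u_0,z)+b(u_0,v,z)+\tfrac12\int_\Omega(\operatorname{div}v)\,\chi w\,z_\varphi.\tag{33}$$

*Uniqueness and regularity.* Let $v\in X$ be divergence-free, and let $\tilde v$ be $v_\varphi$ minus its angular mean. Integrating $\partial_r(rv_r)+\partial_\varphi v_\varphi=0$ in each variable shows that $v_r$ has zero angular mean and that $\int\tilde v\,dr=0$. The Poincaré and Wirtinger inequalities in $r$ give

$$|v|^2\ge k^2\iint(v_r^2+4\tilde v^2)\,dr\,d\varphi\ge4k^2\iint|v_r\tilde v|\,dr\,d\varphi.$$

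Since $rG'-G=-\frac72\nu k^2(1+\ell/2)$, it follows that

$$|(Tv,v)|=\left|\iint(rG'-G)v_r\tilde v\,dr\,d\varphi\right|\le\tfrac78\left(1+\tfrac\ell2\right)\nu|v|^2.\tag{34}$$

For small $\ell$, the coefficient of $|v|^2$ is less than $\nu$. By (7), the difference $v$ of a solution velocity and $u^*$ satisfies $\nu|v|^2+(Tv,v)=0$. So does every element of the kernel of $I+U'T$. Both are divergence-free, so the solution is unique and regular.

*The index on $X$.* The operator $T$ commutes with rotations, so the axisymmetric fields and their orthogonal complement are invariant. First put $\chi=1$ in (33). On axisymmetric fields, the form (33) corresponds to the differential expression

$$\left(-\frac{2G}{r}v_\varphi,\ \Big(G'+\frac Gr\Big)v_r+\frac w2\Big(v_r'+\frac{v_r}r\Big)\right).$$

Set $x=k(r-1)\in(0,\pi)$. As $\ell\to0$, the form of $\nu I+T$, divided by $2\pi\nu k$, converges in norm on $H_0^1(0,\pi)^2$ to the form of

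$$(v_1,v_2)\mapsto\left(-v_1''-v_2,\ -v_2''-\tfrac{13}8v_1-\tfrac74\mathcal Dv_1\right),\qquad\mathcal D=\left(x-\tfrac\pi2\right)\partial_x+\tfrac12.$$

The form of $\nu I$ converges in the same way to the principal part. The operator $\mathcal D$ is skew-symmetric in $L^2$ on $H_0^1(0,\pi)$.

Replace $\mathcal D$ by $t\mathcal D$, $0\le t\le1$. An element of the kernel satisfies

$$v_1''''-\tfrac{13}8v_1-\tfrac74t\,\mathcal Dv_1=0,\qquad v_1=v_1''=0\text{ at }0\text{ and }\pi.$$

Write $v_1=s\phi+z$, where $\phi=\sqrt{2/\pi}\sin x$ and $z\perp\phi$ in $L^2$. We have $\|z''\|_{L^2}\ge4\|z\|_{L^2}$ and $|\int z\,\mathcal D\phi|\le\frac\pi2\|z\|_{L^2}$. Testing the equation with $z-s\phi$ therefore gives

$$0\ge\tfrac58s^2+\tfrac{115}8\|z\|_{L^2}^2-\tfrac{7\pi}4|s|\,\|z\|_{L^2}.$$

This quadratic form is positive definite, because $49\pi^2<575$. So the kernel is trivial for all $t$.

At $t=0$, after inversion of the principal part, the eigenvalues are $1\pm j^{-2}\sqrt{13/8}$, $j\ge1$, and exactly one is negative. Thus, for small $\ell$, the operator $I+T/\nu$ is invertible with index $-1$ on the axisymmetric fields.

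Fix such an $\ell$, and choose $\chi$ with $\|(1-\chi)w\|_{L^4}$ small. By (33), this preserves the index just computed. It also ensures (6): the rigid rotation contributes nothing to $b(v,g,v)$, and integration by parts bounds the rest by a multiple of $\|(1-\chi)w\|_{L^4}|v|^2$.

The operator $\nu I+sT$ is singular only for a discrete set of $s$. Multiplying $u_0$, $u^*$ and $g$ by a common factor close to one, and adjusting the force, we may assume that $\nu I+T$ is invertible on $X$. This keeps (6), the index and the strict bound by $\nu$ in (34).

On the complement of the axisymmetric fields, $T$ commutes with the real operator that multiplies the $j$-th angular Fourier coefficient of $(v_r,v_\varphi)$ by $i\operatorname{sign}j$. The square of this operator is $-I$, so negative eigenvalues of $I+T/\nu$ have even algebraic multiplicity there. Hence $I+T/\nu$ has index $-1$ on $X$.

*The unstable eigenvalue.* Fix $S$. For large $t$, the quadratic form of $\nu I+T+tB^*B$ is strictly positive. Otherwise, unit vectors violating this as $t\to\infty$ would have a divergence-free weak limit point $v$ with $|v|\le1$ and $\nu+(Tv,v)\le0$, contrary to (34).

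For such $t$, the homotopy $sT$, $0\le s\le1$, shows that $I+(\nu I+tB^*B)^{-1}T$ has index $1$. Its index at $t=0$ is $-1$. Consequently there are $t>0$ and $v\ne0$ with

$$(\nu I+T)v+B^*q=0,\qquad q=tBv.$$

Since $\nu I+T$ is invertible, $q\ne0$, and the implicit function theorem defines the smooth map in the statement. Its derivative $I-\rho B(\nu I+T)^{-1}B^*$ sends $q$ to $(1+\rho/t)q$. $\square$

**Remark 2** The data of Theorem 2 satisfy all the hypotheses of Theorem 1 b). For these data and any $0<\rho<2\eta\nu$, a correction of finite rank turns a linearly unstable iteration into one that converges geometrically from every initial guess.
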